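# On Exact Convergence Conditions and Finite-Sample Rates for the Self-Organizing $Q^{-1/2}$ Algorithm

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine when, and how fast, the learning rule of Chatterjee and Roychowdhury converges to $Q^{-1/2}$, where $Q$ is the correlation matrix of the inputs. First, their convergence theorem is replaced by a necessary and sufficient condition on each sample path, with no boundedness, mixing, or general position assumption. Second, we find exactly which gains are safe for all inputs of a given bound. Third, for sub-Gaussian inputs in $\mathbb R^d$ and small gains $\eta_k$, we prove that the relative error in the spectral norm is of order $(\eta_kd\,\|Q\|^{1/2})^{1/2}$, apart from a confidence term and an exponentially decaying transient. The constant does not depend on the condition number of $Q$, and a matching lower bound holds for every Gaussian distribution. Finally, the averaged weights are shown to whiten the data as accurately as the batch estimate, to first order and with an explicit remainder.**

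***Index Terms*—Adaptive whitening, feature extraction networks, finite-sample analysis, stochastic approximation.**

## I. Introduction

Several features used for class separation, including those of linear discriminant analysis (LDA), require the inverse square root of a positive definite correlation matrix $Q$. Chatterjee and Roychowdhury [3] proposed learning this matrix from a stream $\{x_k\in\mathbb R^d\}$ by the rule

$$W_{k+1}=W_k+\eta_k\,(I-W_kx_kx_k^TW_k). \tag{1}$$

Their main result [3, Theorem 1] states that $W_k\to Q^{-1/2}$ with probability one (w.p.1). It assumes small gains and bounded inputs generated by a stable system. It also assumes *uniform general position*: the smallest singular value of $[x_k,\dots,x_{k+d-1}]$ must stay bounded away from zero.

For $d\ge2$, this last assumption fails w.p.1 for every independent identically distributed (i.i.d.) sequence, because two consecutive samples come arbitrarily close to each other. The theorem also gives no rate, and the finite-sample behavior of (1) is posed as a question in [3, Section VI]. We address both issues for the unmodified rule.

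### A. Results Established in this Study

*Exact Convergence Conditions:* Theorem 1 characterizes the sample paths on which (1) converges to $Q^{-1/2}$. Theorem 2 gives the exact restriction on the gains for inputs of norm at most $\beta$. For example, with $W_0=0$, the gains $a/\sqrt{k+1}$ are safe for all such i.i.d. inputs if and only if $a\beta\le1/\sqrt2$.

*Finite-Sample Rates:* Theorem 3 shows that for sub-Gaussian inputs and small, slowly varying gains, with probability at least $1-\delta$ and for all $k$ simultaneously,

$$\|W_kQ^{1/2}-I\|\lesssim\sqrt{\eta_k\|Q\|^{1/2}\Big(d+\ln\frac{k+2}{\delta}\Big)}+\text{transient}.$$

It includes a companion bound for bounded inputs. Theorem 4 shows that the dependence on $\eta_k$, $d$, and $Q$ is sharp. Theorem 5 shows that averaging the weights recovers the accuracy of the batch estimate.

### B. State of the Art

*Recursive Inverse Square Roots:* The closest later work known to us is by Godichon-Baggioni, Lu, and Portier [5], who use (1) within full-matrix AdaGrad. Their inputs are gradients at a moving parameter, and they skip the update when $x_k^TW_kx_k$ is large. They prove convergence w.p.1 for gains proportional to $k^{-\gamma}$ with $3/4<\gamma<1$. The rates in their theorems concern the optimization variable, and they leave a nonasymptotic study of the effect of dimension open. Asymptotic rates for a related recursive matrix inverse appear in [6]. Accelerated variants of (1) are proposed in [1], and other iterations for the same matrix are studied in [10]. We know of no earlier necessary and sufficient condition or sharp finite-sample bound for (1). Guarantees that match the batch rate are known for Oja's principal component rule [8].

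*Sources of the Methods:* Our averaging condition and the tracking argument of Lemma 3 are due to Kushner and Clark [9]. The necessity of such conditions in other recursions is studied in [14]. Our finite-sample proof writes (1) as a Kalman covariance recursion with a state-dependent noise level. Small-gain approximations of Kalman recursions are treated in [7], and their contraction properties in [2]. Averaging of iterates follows Polyak and Juditsky [11]. The main new ingredients are a trace bound that needs no positivity (Lemma 1), an exact invariant region (Theorem 2), and an expansion whose nonlinear terms cost only a logarithm of the condition number (Lemmas 4–7).

Section II fixes the notation. Section III treats convergence, and Section IV treats finite samples. Section V returns to feature extraction, and Section VI concludes. The longer proofs are in the Appendix.

## II. Notation and Error Criteria

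We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order. The largest and smallest eigenvalues of a symmetric $W$ are $\lambda_1(W)$ and $\lambda_d(W)$. Let $S=Q^{1/2}$ have eigenvalues $s_1\ge\dots\ge s_d>0$, and put

$$\kappa=s_1/s_d,\qquad X_k=x_kx_k^T,\qquad \tau_k=\sum_{j<k}\eta_j .$$

The gains are positive and deterministic. The matrix $W_0$ is symmetric, and hence so is every $W_k$.

The *relative error* is $F_k=W_kS-I$. The *whitening error* is

$$W_kQW_k-I=F_k+F_k^T+F_kF_k^T. \tag{2}$$

## III. Exact Conditions for Convergence

### A. Assumptions

*Assumption (A1):* $\eta_k\to0$ and $\tau_k\to\infty$.

*Assumption (A2):* For every $T>0$,

$$\Delta_n(T):=\max_{k\ge n,\ \tau_k-\tau_n\le T}\Big\|\sum_{j=n}^{k-1}\eta_j(X_j-Q)\Big\|\to0\quad\text{as }n\to\infty. \tag{3}$$

A2 is a property of a single input sequence. Together with A1, it implies $\eta_k|x_k|^2\to0$. It holds w.p.1 in each of the following cases.

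1) *The inputs are stationary and ergodic with $EX_0=Q$, and $\eta_k=a/(k+1)$.* The ergodic theorem gives $\sum_{j<k}(X_j-Q)=o(k)$, and (3) follows by summation by parts.

2) *The inputs are i.i.d. with $EX_0=Q$ and $E|x_0|^{2/\gamma}<\infty$, and $\eta_k=a(k+1)^{-\gamma}$ with $0<\gamma<1$.* Chow [4] proved that centered i.i.d. variables $z_j$ with $E|z_1|^{1/\gamma}<\infty$ satisfy $n^{-\gamma}\max_{j\le n^\gamma}|z_{n+1}+\dots+z_{n+j}|\to0$ w.p.1. A window in (3) is covered by a bounded number of such blocks, so summation by parts again applies. By the Borel–Cantelli lemma, the moment condition is also necessary for $\eta_k|x_k|^2\to0$.

3) *The inputs are bounded, $E[X_k\mid x_0,\dots,x_{k-1}]=Q$, and the gains are nonincreasing with $\sum_ke^{-y/\eta_k}<\infty$ for all $y>0$.* On a window we have $\sum\eta_j^2\le T\eta_n$, so the maximal Azuma–Hoeffding inequality and the Borel–Cantelli lemma give (3). This case covers all gains allowed in [3].

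### B. A Necessary and Sufficient Condition

*Lemma 1:* Under A1 and A2, $\sup_k\operatorname{tr}W_k<\infty$.

*Proof:* From a large index $n_1$ on, divide time into consecutive blocks $J=[n,n')$ with $1\le\tau_{n'}-\tau_n\le2$. By A2 we may assume that every block satisfies

$$\sum_{J}\eta_jX_j\succeq\tfrac12s_d^2I,\qquad \sum_J\eta_j|x_j|^2\le3\operatorname{tr}Q. \tag{4}$$

Let $H=\sum_J\eta_j|W_jx_j|^2$. By (1), $\|W_j-W_n\|\le2+H$ on $J$, and $\operatorname{tr}W_{n'}\le\operatorname{tr}W_n+2d-H$. By (4),

$$\tfrac12s_d^2\|W_n\|^2\le\sum_J\eta_j|W_nx_j|^2\le2H+6(2+H)^2\operatorname{tr}Q .$$

Hence there is a number $\rho$, depending only on $Q$, such that $\|W_n\|>\rho$ forces $H\ge2d$. In that case $\operatorname{tr}W_{n'}\le\operatorname{tr}W_n$. Otherwise $\operatorname{tr}W_{n'}\le d\rho+2d$. The trace is therefore bounded above at the block ends, and within a block it rises by at most $2d$. □

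The ordinary differential equation (ODE) associated with (1) is

$$dW/dt=I-WQW. \tag{5}$$

Denote its flow by $\varphi_t$. Let $\mathcal D=\{W=W^T:\lambda_d(W)>-1/s_1\}$. For $0<r<s_d$, let $\mathcal N_r=\{(S+E)^{-1}:E=E^T,\ \|E\|_F\le r\}$. The next lemma is essentially [3, Lemma 3]. We give a direct proof.

*Lemma 2:* Solutions starting in $\mathcal D$ exist for all $t\ge0$, and $\varphi_t(\mathcal N_r)\subset\mathcal N_r$. Moreover, $\varphi_t\to S^{-1}$ uniformly on compact subsets of $\mathcal D$.

*Proof:* We have $W(t)\preceq W(0)+tI$. The locally Lipschitz function $\mu=\lambda_d(W)$ satisfies $\mu'\ge1-s_1^2\mu^2$ almost everywhere. By scalar comparison, the solution is global and preserves positive definiteness. It also satisfies $W(t)\succeq I/(2s_1)$ after a time that is uniform on compact subsets of $\mathcal D$.

For $W\succ0$, the matrix $E=W^{-1}-S$ obeys $E'=Q-W^{-2}=-SE-EW^{-1}$. Thus $(\|E\|_F^2)'\le-2s_d\|E\|_F^2$, which gives the remaining claims. □

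*Lemma 3:* Let A1 and A2 hold, let $\mathcal K\subset\mathcal D$ be compact, and let $T,\epsilon>0$. For all large $n$ with $W_n\in\mathcal K$, we have $\|W_k-\varphi_{\tau_k-\tau_n}(W_n)\|\le\epsilon$ whenever $0\le\tau_k-\tau_n\le T$.

*Proof:* See the Appendix. □

**Theorem 1:** Let A1 hold. For any symmetric $W_0$ and any input sequence, algorithm (1) converges to $Q^{-1/2}$ if and only if A2 holds and $\limsup_k\lambda_d(W_k)>-1/s_1$.

*Proof:* Suppose that both conditions hold. By Lemma 1, $W_n$ visits a compact set $\mathcal K\subset\mathcal D$ infinitely often. Fix $r<s_d/2$ and enlarge $\mathcal K$ to contain $\mathcal N_r$. Choose $T\ge2$ such that $\varphi_t(\mathcal K)\subset\mathcal N_{r/2}$ for $t\ge T-1$.

For large $n$ with $W_n\in\mathcal K$, let $n'$ be the last index with $\tau_{n'}-\tau_n\le T$. Then $\tau_{n'}-\tau_n\ge T-1$, and Lemma 3 gives $W_{n'}\in\mathcal N_r$. If $W_n\in\mathcal N_r$, Lemmas 2 and 3 also give $W_k\in\mathcal N_{2r}$ for $n\le k\le n'$. Repeating this step, we find that $W_k\in\mathcal N_{2r}$ for all large $k$. Since $r$ is arbitrary, $W_k\to S^{-1}$.

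Conversely, suppose that $W_k\to S^{-1}$. The eigenvalue condition is immediate. Summing (1) gives, uniformly over the windows in (3),

$$\sum_{j=n}^{k-1}\eta_jW_jX_jW_j=(\tau_k-\tau_n)I+o(1).$$

Taking traces shows that $\sum\eta_j|x_j|^2$ is bounded over these windows. We may therefore replace $W_j$ by $S^{-1}$ at a cost of $o(1)$. Multiplying by $S$ on both sides gives (3). □

Because these conditions are necessary, they follow from any set of hypotheses that ensures convergence, including that of [3]. The condition on $\lambda_d(W_k)$ disappears if overshooting steps are shortened:

$$W_{k+1}=W_k+\eta_kI-\frac{\eta_kW_kX_kW_k}{\max\{1,\ \eta_kx_k^TW_kx_k\}}. \tag{6}$$

*Corollary 1:* Let A1 hold and $W_0\succeq0$. Then (6) converges to $Q^{-1/2}$ if and only if A2 holds.

*Proof:* The Cauchy–Schwarz inequality shows that (6) preserves $W_k\succeq0$. In a shortened step, the subtracted matrix has trace

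$$\frac{|W_kx_k|^2}{x_k^TW_kx_k}\ge\frac{x_k^TW_kx_k}{|x_k|^2}\ge\max\Big\{\frac1{\eta_k|x_k|^2},\ \lambda_d(W_k)\Big\}.$$

Assume A2, and let $H$ be the total trace subtracted during a block. A late block with $H<2d$ contains no shortened step, so the proof of Lemma 1 still applies. Thus $W_k$ is bounded, $\eta_kx_k^TW_kx_k\to0$, and only finitely many steps are shortened.

If instead $W_k\to S^{-1}$, the increments tend to zero, and the display again shows that only finitely many steps are shortened. In both cases, Theorem 1 applies to the tail of the sequence. □

### C. The Admissible Gains for Bounded Inputs

We now return to (1) and ask when the eigenvalue condition can be guaranteed in advance.

**Theorem 2:** Let A1 hold, $d\ge2$, $W_0\succeq0$, and $\beta>0$. Consider the condition

$$\eta_k\beta\,\big[\beta(\lambda_1(W_0)+\tau_k)-1\big]\le1\quad\text{for all }k\ge0. \tag{7}$$

a) If (7) holds, then $W_k\to Q^{-1/2}$ for every positive definite $Q$ and every input sequence that satisfies A2 and $|x_k|\le\beta$.

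b) If (7) fails, there are i.i.d. inputs with $|x_k|=\beta$ and positive definite correlation for which $\lambda_d(W_k)\to-\infty$ with positive probability.

*Proof:* Put $b=1/\beta$. Both parts rest on the identity

$$w+b+\eta(1-\beta^2w^2)=(w+b)\big[1-\eta\beta^2(w-b)\big]. \tag{8}$$

For a), we show by induction that $W_k\succeq-bI$. If this holds at time $k$, then by (1) every eigenvalue $w$ of $W_k$ lies in $[-b,\lambda_1(W_0)+\tau_k]$. By (7) and (8), $\eta_k\beta^2w^2\le w+b+\eta_k$. With $B=W_k+(b+\eta_k)I\succ0$ and $y=W_kx_k$, this gives $\eta_ky^TB^{-1}y\le1$. Therefore $W_{k+1}+bI=B-\eta_kyy^T\succeq0$.

By A2, $s_1^2<\operatorname{tr}Q\le\beta^2$. Hence $-b>-1/s_1$, and Theorem 1 applies. Part b) is proved in the Appendix. □

For the gains of case 3), condition (7) is thus necessary and sufficient for convergence w.p.1 under all nondegenerate i.i.d. inputs bounded by $\beta$. Take $W_0=0$ and $\eta_k=a(k+1)^{-\gamma}$. If $\gamma<1/2$, (7) fails for every $a>0$. If $\gamma=1/2$, it holds exactly when $a\beta\le1/\sqrt2$. If $1/2<\gamma\le1$, it holds for all $a$ below a threshold that does not involve $Q$.

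## IV. Finite-Sample Analysis

### A. Assumptions and Preliminary Estimates

In this section and its proofs, $c$ and $C$ denote positive absolute constants. Put $\xi_k=S^{-1}x_k$ and $\Xi_k=\xi_k\xi_k^T-I$. Let $\mathbb E_k$ denote expectation given $x_0,\dots,x_{k-1}$.

*Assumption (B1):* For all $k$, $\mathbb E_k\Xi_k=0$. In addition, one of the following holds for all $k$:

a) $\mathbb E_k\exp((u^T\xi_k)^2/K^2)\le2$ for every unit vector $u$, where $K\ge1$;

b) $|\xi_k|^2\le R$.

*Assumption (B2):* $0\le\eta_{k+1}^{-1}-\eta_k^{-1}\le s_d/2$ for all $k$.

Independent $N(0,Q)$ inputs satisfy a) with $K=2$. In b), necessarily $R\ge d$. B2 allows constant gains and the gains $a/(k+k_0)$ with $a\ge2/s_d$. It also allows $a(k+k_0)^{-\gamma}$ with $0<\gamma<1$ and $k_0$ large.

Fix $\delta\in(0,1)$ and $m\ge1$. In the two cases of B1, respectively, define

$$D_k=K^4\Big(d+\ln\frac{k+2}\delta\Big)\qquad\text{or}\qquad D_k=R\ln\frac{2d(k+2)}\delta . \tag{9}$$

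The noise level and the transient are

$$\varepsilon_k=\sqrt{\eta_ks_1D_k},\qquad \zeta_k=m\sqrt\kappa\,e^{-s_d\tau_k/2}. \tag{10}$$

Let $L$ be the number of intervals $(2^{-i-1}s_1,2^{-i}s_1]$, $i\ge0$, that contain an eigenvalue of $S$. Thus $L\le\min\{d,\,1+\log_2\kappa\}$. Write

$$A_j=I-\eta_jS,\quad a_{jk}(s)=\prod_{i=j}^{k-1}(1-\eta_is),\quad A_{jk}=a_{jk}(S),\quad w_{jk}=\|SA_{jk}\|.$$

The leading part of the error will be expressed through the symmetric matrix

$$Y_k=\sum_{j<k}\eta_jA_{jk}\Xi_jA_{jk}. \tag{11}$$

In Lemmas 4–7 we assume B2 and $\eta_0s_1\le1/2$.

*Lemma 4:* For $j<k$ and $s\in[s_d,s_1]$,

$$\eta_ja_{jk}(s)\le\eta_k,\qquad\eta_j^2a_{jk}(s)\le\eta_k^2,\qquad\sum_{j<k}\eta_j^2\,s\,a_{jk}(s)\le2\eta_k. \tag{12}$$

Moreover,

$$\sum_{j<k}\eta_j^2w_{jk}\le4L\eta_k,\qquad\sum_{j<k}\eta_j^2w_{jk}^2\le16s_1\eta_k. \tag{13}$$

*Proof:* B2 gives $\eta_j\le\eta_k\prod_{i=j}^{k-1}(1+\eta_is/2)$. For $0\le y\le1$, we have $(1+y/2)^2(1-y)\le1$ and $(1+y/2)(1-y)\le1-y/2$. These yield the first two bounds, and also $\eta_ja_{jk}(s)\le\eta_ka_{jk}(s/2)$. The third bound follows by summing

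$$\tfrac12\eta_js\,a_{jk}(s/2)\le a_{j+1,k}(s/2)-a_{jk}(s/2).$$

Let $\sigma_1,\dots,\sigma_L$ be the smallest eigenvalues of $S$ in the occupied intervals. Then $w_{jk}\le\max_i2\sigma_ia_{jk}(\sigma_i)$ and $\sum_i\sigma_i\le2s_1$. Applying (12) at each $\sigma_i$ gives (13). □

*Lemma 5:* Let B1 hold, let $n\le\infty$, and suppose that $\varepsilon_k\le1$ for $k\le n$. There is an absolute constant $C_1\ge1$ such that, with probability at least $1-\delta$, for all $k\le n$ and all unit vectors $u,v$,

$$|\xi_k|^2\le C_1D_k,\qquad\|SY_k\|\le C_1\varepsilon_k,\qquad\|Y_k\|\le C_1\sqrt{\eta_kD_k/s_d}, \tag{14}$$

$$\sum_{j<k}\eta_j^2\,|u^TSA_{jk}\xi_j|\,|\xi_j^TA_{jk}v|\le C_1L\eta_k. \tag{15}$$

*Proof:* See the Appendix. □

### B. A Reference Trajectory

Suppose that $\eta_jx_j^TW_jx_j<1$ for $j<k$. For these $j$, put $\theta_j=(1-\eta_jx_j^TW_jx_j)^{-1}$ and $g_j=\eta_j\theta_j$, and define for $V\succeq0$

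$$\Psi_j(V)=V-\frac{g_jVX_jV}{1+g_jx_j^TVx_j}. \tag{16}$$

Then (1) reads $W_{j+1}=\Psi_j(W_j)+\eta_jI$. We apply the same maps, with the same numbers $g_j$, to the exact solution:

$$V_0=S^{-1},\qquad V_{j+1}=\Psi_j(V_j)+\eta_jI. \tag{17}$$

This separates the effect of the initial weights from the effect of the noise.

*Lemma 6:* The matrices $V_j$ are positive definite. Let $r_j=a_{0j}(s_d/2)$. If $0\preceq W_0\preceq mS^{-1}$ and $V_j\preceq2S^{-1}$ for $j\le k$, then

$$(1-r_j)V_j\preceq W_j\preceq\big(1+(m-1)r_j\big)V_j\quad\text{for }j\le k. \tag{18}$$

*Proof:* For every vector $v$,

$$v^T\Psi_j(V)v=\min_{t\in\mathbb R}\big[(v-tx_j)^TV(v-tx_j)+t^2/g_j\big].$$

Hence $\Psi_j(V)\succeq0$, which proves the first claim. The formula also shows that $\Psi_j$ preserves order, that $\Psi_j(\alpha V)\preceq\alpha\Psi_j(V)$ for $\alpha\ge1$, and that the reverse holds for $0\le\alpha\le1$.

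If $0\preceq W_j\preceq\alpha V_j$ with $\alpha\ge1$, then, since $I\succeq\frac12s_dV_{j+1}$,

$$W_{j+1}\preceq\alpha V_{j+1}-(\alpha-1)\eta_jI\preceq\big[1+(\alpha-1)(1-\eta_js_d/2)\big]V_{j+1}.$$

If $W_j\succeq\alpha V_j$ with $0\le\alpha\le1$, the same chain holds in reverse. Induction gives (18). □

*Lemma 7:* Let $E_j=V_j^{-1}-S$ and $G_j=E_j+g_jX_j-\eta_jQA_j^{-1}$. Then

$$E_kS^{-1}-SY_k=\sum_{j<k}\eta_jSA_{jk}\big[(\theta_j-1)\xi_j\xi_j^T-M_j\big]A_{jk}, \tag{19}$$

where $\|M_j\|\le2\eta_js_1+\|G_jS^{-1}\|^2$.

*Proof:* We omit the index $j$. By the Sherman–Morrison formula, $\Psi(V)=P^{-1}$ with $P=V^{-1}+gX$. Put $B=(I+\eta P)^{-1}$, so that $0\prec B\preceq I$. Then $V_{j+1}^{-1}=(I-B)/\eta$ and $S=(I-A)/\eta$, whence $E_{j+1}=(A-B)/\eta$.

Since $A^{-1}=I+\eta S+\eta^2QA^{-1}$, we have $B^{-1}-A^{-1}=\eta G$. Thus $A-B=\eta AGB=\eta BGA$, and

$$E_{j+1}=AGB=A(G-\eta GBG)A=A\big(E+\eta S[\Xi+(\theta-1)\xi\xi^T-M]S\big)A,$$

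with $M=\eta SA^{-1}+(GS^{-1})^TB(GS^{-1})$. Iterating from $E_0=0$ gives (19). □

### C. The Rate and Its Sharpness

**Theorem 3:** There are absolute constants $c_0,C>0$ with the following property. Let B1 and B2 hold, let $0\preceq W_0\preceq mQ^{-1/2}$, and let $n\le\infty$. Suppose that

$$mL\varepsilon_k\le c_0\quad\text{for all }k\le n. \tag{20}$$

Then, with probability at least $1-\delta$, the iterates of (1) satisfy, for all $k\le n$, $W_k\succeq0$ and

$$\|W_kQ^{1/2}-I\|\le C\varepsilon_k+2\zeta_k, \tag{21}$$

$$\|W_kQ^{1/2}-I+Y_kS\|\le CmL\varepsilon_k^2+2\zeta_k. \tag{22}$$

The choice $W_0=0$ is always allowed, with $m=1$.

*Proof:* Since $D_k\ge1$, a small $c_0$ ensures $\eta_ks_1\le\varepsilon_k^2\le1/2$. We work on the event of Lemma 5 and prove by induction on $k$ that

$$\eta_jx_j^TW_jx_j\le\tfrac12\quad(j<k),\qquad\|E_jS^{-1}\|\le2C_1\varepsilon_j\quad(j\le k).$$

This is clear for $k=0$. Assume it for $k-1$, and let $j\le k-1$.

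The symmetric matrix $S^{-1/2}E_jS^{-1/2}$ is similar to $E_jS^{-1}$, so its norm is at most $2C_1c_0\le1/2$. Hence $V_j\preceq2S^{-1}$, and Lemma 6 gives $0\preceq W_j\preceq2mS^{-1}$. By (14),

$$0\le\eta_jx_j^TW_jx_j\le2m\eta_js_1|\xi_j|^2\le2C_1m\varepsilon_j^2\le\tfrac12 .$$

Thus $V_k$ is defined, $1\le\theta_j\le2$, and $\theta_j-1\le4C_1m\varepsilon_j^2$. Also,

$$\|G_jS^{-1}\|\le2C_1\varepsilon_j+2\eta_js_1|\xi_j|^2+2\eta_js_1\le C\varepsilon_j,$$

so $\|M_j\|\le C\varepsilon_j^2$.

Now use $\varepsilon_j^2\le\eta_js_1D_k$ in (19). Bounding the rank-one terms by (15) and the terms in $M_j$ by (13), we obtain

$$\|E_kS^{-1}-SY_k\|\le Cms_1D_k\,(C_1+4)L\eta_k=C_2mL\varepsilon_k^2. \tag{23}$$

The constant $C_2$ does not depend on $c_0$. If $c_0\le C_1/C_2$, then (14) and (23) give $\|E_kS^{-1}\|\le2C_1\varepsilon_k$. This completes the induction.

Since $V_kS=(I+S^{-1}E_k)^{-1}$, the transpose of (23) yields

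$$\|V_kS-I+Y_kS\|\le CmL\varepsilon_k^2.$$

By Lemma 6, $W_k\succeq0$ and $\|S^{1/2}(W_k-V_k)S^{1/2}\|\le2mr_k$. Therefore $\|(W_k-V_k)S\|\le2m\sqrt\kappa\,r_k\le2\zeta_k$. This proves (22), and (21) follows from (14) and (20). □

When $\zeta_k\le1$, we obtain from (2), (21), and (22), on the same event,

$$\|W_kQW_k-I+SY_k+Y_kS\|\le C(mL\varepsilon_k^2+\zeta_k). \tag{24}$$

**Theorem 4:** In the setting of Theorem 3, let the inputs be i.i.d. $N(0,Q)$ with $d\ge2$. Fix $k\le n$ with $s_1\tau_k\ge1$ and $\zeta_k\le1$. With probability at least $0.8-\delta$, both $\|W_kQ^{1/2}-I\|$ and $\|W_kQW_k-I\|$ are at least

$$c\sqrt{\eta_ks_1d}-C(mL\varepsilon_k^2+\zeta_k).$$

*Proof:* See the Appendix. □

Suppose that $\ln((k+2)/\delta)=O(d)$, that $mL\varepsilon_k$ is sufficiently small, and that the transient has decayed. Theorems 3 and 4 then agree up to a constant factor for every $Q$.

### D. Averaging the Weights

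For $\eta_k$ of order $1/(s_dk)$, the rate just found is $\sqrt{\kappa d/k}$. The batch estimate has whitening error of order $\sqrt{d/k}$. Averaging closes this gap. For $n_0<n<\infty$, put $N=n-n_0$ and

$$\bar W=\frac1N\sum_{k=n_0}^{n-1}W_k,\qquad\hat Q=\frac1N\sum_{k=n_0}^{n-1}X_k,\qquad\bar\Xi=S^{-1}\hat QS^{-1}-I.$$

**Theorem 5:** In the setting of Theorem 3, suppose that $\zeta_{n_0}\le1$. With probability at least $1-\delta$,

$$\|\bar WQ\bar W-I+\bar\Xi\|\le\frac CN\left[\sqrt{\frac{D_n}{s_d\eta_n}}+\sum_{k=n_0}^{n-1}\big(mL\varepsilon_k^2+\zeta_k\big)\right]. \tag{25}$$

*Proof:* See the Appendix. □

The matrix $\hat Q^{-1/2}Q\hat Q^{-1/2}$ has the same eigenvalues as $(I+\bar\Xi)^{-1}$. The batch whitening error therefore has norm $\|\bar\Xi\|+O(\|\bar\Xi\|^2)$, and (25) identifies the same leading term for $\bar W$.

For a concrete choice, let $W_0=0$, $\ell=\ln(n\sqrt\kappa)$, and $h\ge8\ell$. Take $\eta_k\equiv h/(s_dn)$ and $n_0=\lceil2n\ell/h\rceil$. If $L^2h\kappa D_n\le c_0^2n$, the right side of (25) is at most

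$$C\sqrt{D_n/n}\,\Big(h^{-1/2}+Lh\kappa\sqrt{D_n/n}\Big).$$

With $h=\ell^2$, the discarded fraction $n_0/n$ tends to zero. The remainder is then $o(\sqrt{D_n/n})$ whenever $n/(L^2\ell^4\kappa^2D_n)\to\infty$.

### E. Further Remarks on Algorithm (1)

*Rates with Probability One:* Let B1 hold and $\eta_k=a(k+1)^{-\gamma}$, with any $a>0$ and $0<\gamma<1$. For every $\delta$, B2 and (20) hold with $m=2$ if the algorithm is restarted at a sufficiently late time. The event of Lemma 5 does not depend on the initial weights. Hence $\|F_k\|=O(\sqrt{\eta_k\ln k})$ on almost every path on which $W_k\to Q^{-1/2}$.

*The Failure Probability Cannot Be Zero:* Take i.i.d. Gaussian inputs and the same gains. For large $n_1$, the event that (4) holds on all blocks from $n_1$ on has positive probability and is independent of $W_{n_1}$. Two consecutive iterates cannot both vanish, so we may choose $n_1$ with $P(W_{n_1-1}\ne0)>0$. One large input then gives $\operatorname{tr}W_{n_1}<-d\rho$ with positive probability. When both events occur, the proof of Lemma 1 shows that the trace stays below $-d\rho$ at all block ends. Thus (1) does not converge to $Q^{-1/2}$ w.p.1 for Gaussian inputs, whereas (6) does.

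## V. Consequences for the Feature Extraction Networks

Let $W$ be the first-layer weight matrix of one of the networks in [3]. Suppose that $e=\|WS-I\|<1$, as provided by (21).

*Gaussian Features:* Every vector $z$ satisfies $|Wz-S^{-1}z|\le e|S^{-1}z|$. The computed feature $|Wz|^2$ therefore lies between $(1-e)^2$ and $(1+e)^2$ times the exact feature $z^TQ^{-1}z$, uniformly over all patterns.

*LDA and Bhattacharyya Features:* For LDA, let $Q$ and $Q'$ be the within-class and mixture scatter matrices. For the Bhattacharyya criterion, let them be the two class covariances. Then

$$WQ'W=(WS)(S^{-1}Q'S^{-1})(WS)^T.$$

By the Courant–Fischer theorem, each ordered eigenvalue presented to the second layer lies between $(1-e)^2$ and $(1+e)^2$ times the corresponding eigenvalue of $Q^{-1}Q'$. No eigenvalue gap is needed.

*Unknown Means:* For bounded inputs, centering by convergent running means changes $X_k$ by $o(1)$. This preserves A2, so Theorems 1 and 2 apply to the centered inputs. For Theorems 3–5, one may train with $(x-x')/\sqrt2$, formed from disjoint pairs of independent samples of the same class.

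## VI. Concluding Remarks

We have characterized the sample paths on which the $Q^{-1/2}$ algorithm converges and found the exact range of safe gains for bounded inputs. We have also answered the finite-sample question of [3], with matching upper and lower bounds for Gaussian data.

The convergence results allow arbitrary dependence among the inputs, while the finite-sample results require B1 and B2. We have not optimized the absolute constants, and we do not know whether the logarithmic factor $L$ in (20) can be removed. Finite-sample bounds for the simultaneously trained second layer are not treated here.

## Appendix

*Proof of Lemma 3:* Let $\rho'=1+\max\{\|\varphi_t(W)\|:W\in\mathcal K,\ 0\le t\le T\}$. Suppose that $\tau_k-\tau_n\le T$ and $\|W_j\|\le\rho'$ for $n\le j<k$. For large $n$, A2 gives

$$\sum_{j=n}^{k-1}\|W_{j+1}-W_j\|\le\sum_{j=n}^{k-1}\eta_j(1+\rho'^2|x_j|^2)\le\Gamma:=T+\rho'^2(T\operatorname{tr}Q+1).$$

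Summation by parts then yields

$$\Big\|\sum_{j=n}^{k-1}\eta_jW_j(X_j-Q)W_j\Big\|\le(\rho'^2+2\rho'\Gamma)\Delta_n(T).$$

Thus $W_k=W_n+\sum_{j=n}^{k-1}\eta_j(I-W_jQW_j)+o(1)$, uniformly in $k$. The sampled ODE solution satisfies the same relation with error $O(\sup_{j\ge n}\eta_j)$.

The right side of (5) is Lipschitz on the ball of radius $\rho'$. The discrete Gronwall inequality therefore gives $\|W_k-\varphi_{\tau_k-\tau_n}(W_n)\|=o(1)$, uniformly in $k$ and in $W_n\in\mathcal K$. In particular, $\|W_k\|\le\rho'$ for large $n$. Induction on $k$ completes the proof. □

*Proof of Theorem 2b):* Let $v_1,\dots,v_d$ be an orthonormal eigenbasis of $W_0$, with $v_1$ belonging to $\lambda_1(W_0)$. Put $\bar\eta=\max_k\eta_k$ and $p=e^{-\bar\eta}/4$. Let $x_k=\beta v_1$ with probability $1-p$, and otherwise let $x_k$ be uniform on $\{\beta v_2,\dots,\beta v_d\}$. The correlation matrix is positive definite, and $W_k$ remains diagonal in this basis.

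Let $\chi_k$ be the indicator of $x_k=\beta v_1$. The eigenvalue $w_k=v_1^TW_kv_1$ obeys

$$w_{k+1}=w_k+\eta_k(1-\beta^2\chi_kw_k^2).$$

Define $\alpha>0$ by $e^{-\bar\eta\beta^2\alpha^2}=p$, and suppose that (7) fails at index $n$. If $\chi_0=\dots=\chi_{n-1}=0$ and $\chi_n=1$, then (8) gives $w_{n+1}+b<0$. Each further consecutive step with $\chi_k=1$ multiplies this negative number by at least $1+2\beta\eta_k$. Hence there is a deterministic $n_2$ with $P(w_{n_2}\le-\alpha-1)>0$.

Let $U_k=\sum_{j=n_2}^{k-1}\eta_j(\beta^2\alpha^2\chi_j-1)$. The function $f(\eta)=E\exp(-\eta(\beta^2\alpha^2\chi_0-1))$ is convex, with $f(0)=1$ and $f(\bar\eta)\le2pe^{\bar\eta}=1/2$. So $f(\eta)\le1-\eta/(2\bar\eta)$ on $[0,\bar\eta]$. It follows that $e^{-U_k}$ is a positive supermartingale whose mean tends to zero, and so $U_k\to\infty$ w.p.1.

By the maximal inequality, $U_k>-1$ for all $k\ge n_2$ with probability at least $1-e^{-1}$. This event is independent of $w_{n_2}$. When it occurs together with $w_{n_2}\le-\alpha-1$, induction gives $w_k\le w_{n_2}-U_k<-\alpha$. Thus $w_k\to-\infty$. □

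*Proof of Lemma 5:* Take finitely many deterministic matrices $U_j,U_j'$ and positive numbers $c_j\ge\|U_j\|\|U_j'\|$. We first show that, with probability at least $1-\delta/(5(k+2)^2)$,

$$\Big\|\sum_jU_j\Xi_jU_j'\Big\|\le C\Big(\sqrt{D_k\textstyle\sum_jc_j^2}+D_k\max_jc_j\Big). \tag{26}$$

In case a), we use the standard net argument [13]. For unit vectors $u,v$, let $z_j=(u^TU_j\xi_j)(\xi_j^TU_j'v)$ and $b_j=K^2c_j$. The arithmetic–geometric mean and Cauchy–Schwarz inequalities give $\mathbb E_je^{|z_j|/b_j}\le2$. Expanding the exponential gives

$$\mathbb E_j\exp\big(\lambda(z_j-\mathbb E_jz_j)\big)\le\exp(\lambda^2b_j^2)\quad\text{for }|\lambda|\le1/b_j.$$

By Chernoff's bound, $|\sum(z_j-\mathbb E_jz_j)|\le2(t\sum b_j^2)^{1/2}+t\max b_j$, except with probability $2e^{-t}$. The unit sphere has a $1/4$-net of at most $9^d$ points, and the norm of a matrix is at most twice the largest absolute value of its bilinear form on this net. A union bound with $t=8(d+\ln((k+2)/\delta))$ proves (26).

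In case b), we use the matrix Freedman inequality [12, Corollary 1.3]. Let $Z_j$ be $d\times d$ martingale differences with $\|Z_j\|\le b$, and suppose that $\sum\mathbb E_jZ_jZ_j^T$ and $\sum\mathbb E_jZ_j^TZ_j$ have norm at most $\sigma^2$. Then

$$P\Big(\Big\|\sum Z_j\Big\|\ge y\Big)\le2d\exp\Big(-\frac{y^2}{2\sigma^2+2by/3}\Big).$$

Here $\|\Xi_j\|\le R$ and $\mathbb E_j\Xi_j^2\preceq RI$. For $Z_j=U_j\Xi_jU_j'$ we may therefore take $b=R\max c_j$ and $\sigma^2=R\sum c_j^2$, which proves (26).

For each $k$, we apply (26) five times.

1) The single term $\Xi_k$ gives $|\xi_k|^2\le1+CD_k$.

2) For $SY_k$, take $c_j=\eta_jw_{jk}$. Lemma 4 gives $\sum c_j^2\le16s_1\eta_k$ and $\max c_j\le s_1\eta_k$. Hence $\|SY_k\|\le C(\varepsilon_k+\varepsilon_k^2)$.

3) For $Y_k$, take $c_j=\eta_ja_{jk}(s_d)$. Then $\sum c_j^2\le2\eta_k/s_d$ and $\max c_j\le\eta_k$. Since $\eta_kD_ks_d\le1$, the last bound in (14) follows.

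4) and 5) By the Cauchy–Schwarz inequality, the left side of (15) is at most the geometric mean of the norms of

$$\sum_{j<k}\frac{\eta_j^2}{w_{jk}}SA_{jk}\xi_j\xi_j^TA_{jk}S\qquad\text{and}\qquad\sum_{j<k}\eta_j^2w_{jk}A_{jk}\xi_j\xi_j^TA_{jk}.$$

In both sums, write $\xi_j\xi_j^T=I+\Xi_j$ and take $c_j=\eta_j^2w_{jk}$. Lemma 4 gives $\sum c_j\le4L\eta_k$ and $\max c_j\le s_1\eta_k^2$. Each norm is therefore at most $4L\eta_k+C\eta_k(\sqrt L\,\varepsilon_k+\varepsilon_k^2)\le CL\eta_k$.

The total failure probability is at most $\delta\sum_{k\ge0}(k+2)^{-2}<\delta$. □

*Proof of Theorem 4:* Work in an eigenbasis of $S$, and let $\xi_j^i$ be the coordinates of $\xi_j$. The first column of $Z=SY_k+Y_kS$ has entries

$$Z_{i1}=(s_i+s_1)\sum_{j<k}\eta_ja_{jk}(s_i)a_{jk}(s_1)\,\xi_j^i\xi_j^1,\qquad i\ge2.$$

Write $a_j=a_{jk}(s_1)$. Given $\{\xi_j^1\}$, these entries are independent centered Gaussian variables with variances at least

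$$\Lambda=s_1^2\sum_{j<k}\eta_j^2a_j^4(\xi_j^1)^2.$$

Hence $\|Z\|^2\ge\Lambda\Omega$, where $\Omega$ is chi-square with $d-1$ degrees of freedom.

Since $\eta_js_1\le1/2$, we have $a_{j+1}^4-a_j^4\le4\eta_js_1a_{j+1}^4\le64\eta_js_1a_j^4$. Summing, and using $\eta_j\ge\eta_k$ and $s_1\tau_k\ge1$, we obtain $E\Lambda\ge s_1\eta_k(1-e^{-4})/64$.

Let $q$ be any nonnegative linear combination of squares of independent standard Gaussians, with $Eq=1$. Then $Ee^{-\lambda q}\le(1+2\lambda)^{-1/2}$, and the choice $\lambda=1/(2t)$ gives $P(q\le t)\le\sqrt{et}$. Apply this with $t=1/300$ to $\Lambda/E\Lambda$ and to $\Omega/(d-1)$. With probability at least $0.8$,

$$2\|Y_kS\|\ge\|Z\|\ge c\sqrt{\eta_ks_1d}.$$

The theorem follows from (22) and (24). □

*Proof of Theorem 5:* We work on the event of Lemma 5. Let $\bar F$ be the average of the $F_k$ over $n_0\le k<n$. By (21), $\|\bar F\|^2\le\frac CN\sum(\varepsilon_k^2+\zeta_k)$. Applying (2) to $\bar W$ and using (22), we obtain

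$$\Big\|\bar WQ\bar W-I+\frac1N\sum_k(SY_k+Y_kS)\Big\|\le\frac CN\sum_k(mL\varepsilon_k^2+\zeta_k).$$

From $Y_{k+1}=A_k(Y_k+\eta_k\Xi_k)A_k$, we have

$$SY_k+Y_kS=\Xi_k+\frac{Y_k-Y_{k+1}}{\eta_k}+\eta_kSY_kS+(A_k\Xi_kA_k-\Xi_k).$$

By (14), the last two terms have total norm at most $\eta_ks_1(\|SY_k\|+2\|\Xi_k\|)\le C\varepsilon_k^2$. The average of the first term is $\bar\Xi$. For the second term, summation by parts gives

$$\sum_{k=n_0}^{n-1}\frac{Y_k-Y_{k+1}}{\eta_k}=\frac{Y_{n_0}}{\eta_{n_0}}-\frac{Y_n}{\eta_{n-1}}+\sum_{k=n_0+1}^{n-1}\Big(\frac1{\eta_k}-\frac1{\eta_{k-1}}\Big)Y_k .$$

We have $\sqrt{\eta_k}\,(\eta_k^{-1}-\eta_{k-1}^{-1})\le2(\eta_k^{-1/2}-\eta_{k-1}^{-1/2})$. By the last bound in (14), the norm of this sum is therefore at most $C\sqrt{D_n/(s_d\eta_n)}$. Collecting the terms gives (25). □
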